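\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{asm}{Assumption}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[The tangency problem in exit time control]{On the Tangency Problem in Stochastic Exit Time Control: an Exact Criterion for Analytic Noise and Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when a degenerate noise rules out the tangency problem for every bounded controlled drift. The boundary and the time-independent noise fields are real analytic, and the covariance along these fields may be controlled between $I$ and $\Lambda I$. The necessary and sufficient condition is that an integer, which counts noise directions transversal to a part of the characteristic set, be at least $1+\Lambda$. It implies interior continuity of the value function and strong comparison, with no sign condition on the drift or the costs. A stronger rank condition gives H\"older continuity for H\"older costs.
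\end{abstract}

\maketitle

\section{Introduction}

Fix a filtered probability space $(\Omega,\F,(\F_s),\P)$ with the usual conditions, carrying a $d$-dimensional Brownian motion $W$. The state follows the equation
\begin{equation}\label{eq:sde}
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s,\qquad X_t=x\in\R^n .
\end{equation}
A control $\alpha$ is a progressively measurable process taking values in a compact subset $A$ of a Euclidean space. For a horizon $T$ and a bounded open set $O$, put $Q=[0,T)\times O$ and
\[
\tau=\inf\{s\ge t:X_s\notin O\}\wedge T,\qquad \bar\tau=\inf\{s\ge t:X_s\notin \bar O\}\wedge T .
\]
The cost and the value function are
\[
J(t,x,\alpha)=\E\Big[\int_t^\tau \ell(s,X_s,\alpha_s)\,ds+g(\tau,X_\tau)\Big],\qquad V(t,x)=\inf_\alpha J(t,x,\alpha).
\]

When $\sigma$ is degenerate, a path can touch $\partial O$ and return inside, so that $\tau<\bar\tau$. This is the \emph{tangency problem} of Kushner and Dupuis \cite[pp.~278--279]{KD01}, who exclude it by hypothesis. It can make $J$ and $V$ discontinuous. Bayraktar, Song and Yang \cite{BSY}, extending \cite[Section V.2]{FS06}, proved that $V$ is continuous if the costs satisfy a sign condition and, at each boundary point, some control produces normal noise or an outward drift. In their Example~4.1, a discontinuous deterministic problem becomes continuous once a degenerate noise is added. We ask which noises remove tangency \emph{whatever the drift is}.

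We answer this question when $\partial O$ is real analytic and, near $\partial O$,
\begin{equation}\label{eq:structure}
\sigma(t,x,a)=S(x)\gamma(t,x,a),\qquad I\le\gamma\gamma'\le\Lambda I ,
\end{equation}
for a real analytic $n\times d$ matrix $S$ of arbitrary, possibly varying, rank. The case $\Lambda=1$ is that of uncontrolled volatility. For $\Lambda>1$ the Bellman equation may be fully nonlinear. Let $\Sigma$ be the part of $\partial O$ without normal noise. Let $\Sigma_0\subset\Sigma$ be the part where the second derivatives of a defining function along the noise form a symmetric, negative semidefinite matrix. Let $\nu(\Sigma_0)$ be the least number of noise directions transversal to a submanifold of $\Sigma_0$ (Definition~\ref{d-nu}). Theorem~\ref{t-main} shows that
\[
\nu(\Sigma_0)\ge 1+\Lambda
\]
holds if and only if $\tau=\bar\tau$ almost surely for all bounded drifts, all $\gamma$, all controls and all interior starting points. It is also equivalent to the continuity of all the costs $J(\cdot,\cdot,\alpha)$.

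Under this condition $V$ is continuous away from $\Sigma_0$ and strong comparison holds there. If $\nu(\Sigma)>1+\Lambda$ and the costs are H\"older continuous, then $V$ is locally H\"older continuous in $Q$. Example~\ref{e-main} shows that neither threshold can be lowered. As an application, in any bounded analytic domain and any dimension, almost every pair of polynomial noise fields makes all drift control problems continuous in $Q$ at once.

Earlier continuity and comparison results for controlled diffusions rest on a barrier, on normal noise, or on conditions on the drift at characteristic points; see \cite{LM82,BB95,BR98,BSY,BN16}. Rokhlin \cite{Rok14} derives continuity from strong comparison, which he assumes. For uncontrolled processes, the link between regular points and the Dirichlet problem is studied in \cite{SV72,HSW19}, and sufficient conditions for regularity appear in \cite{CFH,FH}. The closest work is that of Ramil and Rousset \cite{RR26}, who classify the regular points and identify polar parts of a general smooth boundary for uncontrolled kinetic diffusions. They split the characteristic set by the sign of a Hessian, as we do. Their hypoelliptic methods are not available under an arbitrary control, and the answer differs: characteristic points with a Hessian of rank one are polar for them, whereas a controller may reach such points.

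Several ingredients of our proof have classical sources. The transversal rank is the quantity in Friedman's nonattainability theorem \cite{Fri74}; see also \cite{Ram88}. The effective dimension $1+(k-1)/\Lambda$ is familiar from Pucci operators \cite{Lab01}. Our chain of Jacobian ideals is modeled on Kohn's \cite{Koh79} and uses an argument of Whitney \cite{Whi57}. The use of Girsanov's theorem at the boundary, and of killing outside $O$, follows \cite{BSY,FS06}.

Section~\ref{sec:prelim} contains the assumptions and definitions. Section~\ref{sec:path} studies the paths near the boundary. Section~\ref{sec:ctn} contains the main theorem and the examples. The construction of a tangent process and the genericity argument are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for Euclidean and operator norms, and a prime for the transpose of a matrix. The first assumption is in force throughout.

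\begin{asm}\label{a-geom}
$O=\{\rho<0\}$, where $\rho\in C^\infty(\R^n)$ is a positive constant outside a ball and $D\rho\ne0$ on $\{\rho=0\}=\partial O$. The matrix $S$ belongs to $C_c^\infty(\R^n;\R^{n\times d})$. Both $\rho$ and $S$ are real analytic near $\partial O$.
\end{asm}

For $\Lambda\ge1$, let $\mathcal C(S,\Lambda)$ be the class of all problems $(A,b,\sigma,\ell,g)$ satisfying the next assumption.

\begin{asm}\label{a-sde}
The functions $b,\sigma,\ell,g$ are defined for all $t\ge0$, $x\in\R^n$, $a\in A$, and:
\begin{enumerate}
\item they are bounded and uniformly continuous;
\item $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $(t,a)$;
\item \eqref{eq:structure} holds for $x$ in a neighborhood of $\partial O$, with a Borel $d\times d$ matrix $\gamma$.
\end{enumerate}
\end{asm}

Constants $c,C>0$ may depend on the problem but never on the control. For stopping times $t\le\theta_1\le\theta_2\le T+1$,
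\begin{equation}\label{eq:moment}
\E\Big[\sup_{\theta_1\le s\le\theta_2}\|X_s-X_{\theta_1}\|^2\,\Big|\,\F_{\theta_1}\Big]\le C\,\E[\theta_2-\theta_1\mid\F_{\theta_1}] .
\end{equation}

We regard the columns $S_1,\dots,S_d$ of $S$ as vector fields. For $f:\R^n\to\R^k$, we write $Sf$ for the $k\times d$ matrix $(S_jf_i)$.

\begin{defn}\label{d-nu}
Let $B=(S_iS_j\rho)_{i,j\le d}$, and define the compact sets
\[
\Sigma=\{x\in\partial O:S\rho(x)=0\},\qquad \Sigma_0=\{x\in\Sigma:B(x)=B(x)'\le0\}.
\]
The \emph{transversal rank} $r_M(x)$ of a submanifold $M$ at $x\in M$ is the dimension of the span of $S_1(x),\dots,S_d(x)$ in $\R^n/T_xM$. Equivalently, $r_M(x)=\rank Sf(x)$ for a local defining submersion $f$ of $M$. For $E\subset\partial O$ put
\[
\nu(E)=\min_{M\subset E}\ \max_{x\in M}\,r_M(x),\qquad \nu(\emptyset)=\infty .
\]
The minimum runs over nonempty analytic submanifolds, which need not be closed and may be points.
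\end{defn}

These objects do not depend on the choice of $\rho$, and $\nu(\Sigma)\le\nu(\Sigma_0)$. If the fields $S_i$ and $[S_i,S_j]$ span $\R^n$ along $\partial O$, then $\Sigma_0=\emptyset$.

Let $G^a\varphi=\varphi_t+b\cdot D\varphi+\frac12\tr(\sigma\sigma'D^2\varphi)$. The Bellman equation is
\begin{equation}\label{eq:hjb}
\inf_{a\in A}\{G^aV+\ell\}=0\quad\text{in }(0,T)\times O .
\end{equation}

\begin{defn}\label{d-visc}
A bounded upper semicontinuous function $u$ on $\bar Q$ is a \emph{generalized subsolution} if $u(T,\cdot)\le g(T,\cdot)$ and the following holds. Suppose that $\varphi\in C^{1,2}$ and that $u-\varphi$ has a local maximum relative to $\bar Q$ at $(t,x)$, $0<t<T$. If $x\in O$, or if $x\in\partial O\setminus\Sigma_0$ and $u(t,x)>g(t,x)$, then $\inf_a\{G^a\varphi+\ell\}\ge0$ at $(t,x)$. \emph{Generalized supersolutions} are defined with lower semicontinuity, local minima and the reverse inequalities.
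\end{defn}

This is the usual relaxed Dirichlet condition, except that nothing is required on $\Sigma_0$ before time $T$.

We will also use a penalized problem on the whole space. With $\mathcal D_s=\exp(-\eps^{-1}\int_t^s\rho^+(X_r)\,dr)$, let
\begin{equation}\label{eq:pen}
V^\eps(t,x)=\inf_\alpha\E\Big[\int_t^T\mathcal D_s\,\big(\ell+\eps^{-1}\rho^+g\big)(s,X_s,\alpha_s)\,ds+\mathcal D_T\,g(T,X_T)\Big].
\end{equation}
The following is classical; see \cite[Chapter 3]{Kry80}, \cite[Chapter V]{FS06} and \cite[Section 8]{CIL92}.

\begin{prop}\label{p-classical}
$V^\eps$ is continuous on $[0,T]\times\R^n$ and is a viscosity solution of
\begin{equation}\label{eq:penhjb}
\inf_{a\in A}\{G^aV^\eps+\ell\}+\eps^{-1}\rho^+(g-V^\eps)=0 .
\end{equation}
Let $U$ be a ball. If a bounded upper semicontinuous subsolution of \eqref{eq:penhjb} lies below a bounded lower semicontinuous supersolution on the lateral and terminal boundary of $[0,T]\times\bar U$, then it does so on $(0,T]\times\bar U$.
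\end{prop}

Finally, we need two facts from analytic geometry. The ring $\mathcal R$ of germs of real analytic functions along $\partial O$ is Noetherian, since $\partial O$ is compact and semianalytic \cite{Fri67}. If $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set and $\{f_2=0\}\subset\{f_1=0\}$, then $|f_1|^N\le C|f_2|$ for some $N$ and $C$. This is the \L ojasiewicz inequality \cite[Theorem 6.4]{BM88}.

\section{Sample path behavior near the boundary}\label{sec:path}

For $\delta\in\R$ let $\tau^\delta=\inf\{s\ge t:\rho(X_s)\ge\delta\}\wedge T$. For $\delta>0$ we have $\tau^{-\delta}\le\tau\le\bar\tau\le\tau^\delta$. Given a compact set $K\subset\bar O$, we measure tangency by
\[
m_K(\delta)=\sup\big\{\E[\tau^\delta-\tau^{-\delta}]:\ t\in[0,T],\ x\in K,\ \alpha\text{ a control}\big\}.
\]
The two results of this section are as follows.

\begin{prop}\label{p-suff}
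Consider any problem in $\mathcal C(S,\Lambda)$.

\textup{(i)} If $\nu(\Sigma_0)\ge1+\Lambda$ and $K\cap\Sigma_0=\emptyset$, then $m_K(\delta)\to0$ as $\delta\downarrow0$.

\textup{(ii)} If $\nu(\Sigma)>1+\Lambda$ and $K\cap\Sigma=\emptyset$, then $m_K(\delta)\le C\delta^\vartheta$ for some $\vartheta>0$.
\end{prop}

\begin{prop}\label{p-nec}
Suppose that $\nu(\Sigma_0)<1+\Lambda$. Take $a=(a^1,a^2)$, $b=a^1$ and $\sigma=S(x)a^2$, where $a^1$ ranges over a sufficiently large ball and $a^2$ over the symmetric matrices with $I\le a^2\le\sqrt\Lambda\,I$. There are $x\in O$, a control and $h>0$ such that, starting from $(0,x)$, the event
\begin{equation}\label{eq:touch}
\big\{\tau+h<T,\ \ X_s\in O\text{ for all }s\in[0,\tau+h]\setminus\{\tau\}\big\}
\end{equation}
has positive probability.
\end{prop}

Proposition~\ref{p-nec} is proved in the Appendix. For Proposition~\ref{p-suff} we show that the process is unlikely to approach $\Sigma_0$, and that it leaves quickly near every other boundary point. We start with the geometry of the characteristic set, which may be singular.

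For an $\R^k$-valued map $f$ put $\Delta_f=\det\big(Sf\,(Sf)'\big)\ge0$. Thus $\Delta_f>0$ exactly where $Sf$ has rank $k$.

\begin{lem}\label{l-chain}
Let $E$ be $\Sigma$ or $\Sigma_0$, assume $E\neq\emptyset$, and let $k=\nu(E)\ge1$. Starting from $Z_0=E$, let $F_i$ be a finite list of generators of the ideal of all elements of $\mathcal R$ vanishing on $Z_i$. Let $\Delta_i$ be the sum of $\Delta_f$ over the $k$-tuples $f$ taken from $F_i$, and put $Z_{i+1}=Z_i\cap\{\Delta_i=0\}$. Then $Z_l=\emptyset$ for some $l$.
\end{lem}

\begin{proof}
The ideal of $Z_{i+1}$ contains $\Delta_i$ and the ideal $\mathcal I$ of $Z_i$. Since $\mathcal R$ is Noetherian, it suffices to show that $\Delta_i\notin\mathcal I$ if $Z_i\ne\emptyset$.

Let $r$ be the largest dimension of $\{D\varphi(x):\varphi\in\mathcal I\}$ for $x\in Z_i$. After reordering coordinates, there is $f\in\mathcal I^r$ such that $\mu=\det\partial f/\partial(x_1,\dots,x_r)$ does not vanish identically on $Z_i$. Choose $z\in Z_i\cap\{\mu\ne0\}$ at which $\rank B$ takes its largest value $q$ on this set. Near $z$, the set $M=\{f=0\}$ is an analytic submanifold. The vector fields
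\[
Y_j\varphi=\det\frac{\partial(f,\varphi)}{\partial(x_1,\dots,x_r,x_j)},\qquad j>r,
\]
form a frame of its tangent bundle. By the maximality of $r$, they map $\mathcal I$ into $\mathcal I$. Hence each element of $\mathcal I$, restricted to $M$, vanishes to infinite order at $z$. It therefore vanishes on $M$ near $z$.

The ideal contains $\rho$, the $S_j\rho$ and $\Delta_0,\dots,\Delta_{i-1}$. If $E=\Sigma$, this gives $M\subset Z_i$ after shrinking $M$. If $E=\Sigma_0$, the ideal also contains the entries of $B-B'$, and the products of $\mu$ with the minors of $B$ of order $q+1$. So on $M$ near $z$, the matrix $B$ is symmetric, has rank at most $q$, and has $q$ negative eigenvalues by continuity. Thus $B\le0$ there, and again $M\subset Z_i$.

By the definition of $\nu$, we have $\rank Sf\ge k$ at some point of $M$. At that point the rows of $Sf$ are combinations of the rows of $SF_i$. Hence $\Delta_i>0$ there.
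\end{proof}

The next lemma gives a Lyapunov function for $\{f=0\}$ whose generator stays bounded above even where the rank of $Sf$ drops. Suppose that $k\ge1+\Lambda$, and put
\[
\kappa=1+\frac{k-1}{\Lambda}\ge2,\qquad p=\min\{\kappa-2,\tfrac14\}.
\]
Fix a smooth nonincreasing $H:(0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$ and, for $r\le\frac14$, is given by
\[
H(r)=-\log r-\sqrt r\quad\text{if }p=0,\qquad H(r)=r^{-p}-\sqrt r\quad\text{if }p>0 .
\]

\begin{lem}\label{l-lyap}
Let $f$ be a smooth $\R^k$-valued map on an open set where \eqref{eq:structure} holds. Let $\psi$ be smooth with compact support in that set, with $0\le\psi\le1$. For $\eps\in(0,1)$ define, on $\{\Delta_f>0\}$,
\[
y=\big(Sf\,(Sf)'\big)^{-1/2}f,\qquad r=(\eps^2+\|y\|^2)^{1/2},\qquad w_{f,\eps}=(\psi\Delta_f)^{18}H(r),
\]
and set $w_{f,\eps}=0$ elsewhere. Then $w_{f,\eps}\in C^2_c(\R^n)$ and $G^aw_{f,\eps}\le C$, where $C$ does not depend on $\eps,t,x,a$.
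\end{lem}

\begin{proof}
We work on the support of $\psi$. Write $\Delta=\Delta_f$, $\omega=\psi\Delta$ and $\Gamma=Sf(Sf)'$. The least eigenvalue of $\Gamma$ is at least $c\Delta$. So the derivatives of order $j\le2$ of $\Gamma^{-1/2}$ and of $y$ are $O(\Delta^{-1/2-j})$. For fixed $\eps$, the derivatives of $w_{f,\eps}$ up to order two are then $O(\Delta^{15})$, and the extension by zero is $C^2$.

It remains to bound $G^aw_{f,\eps}$ where $\omega>0$ and $r<1$. Since $\|f\|\le C\|y\|$,
\[
Sy=R+\mathcal E,\qquad R=\Gamma^{-1/2}Sf,\qquad RR'=I,\qquad\|\mathcal E\|\le Cr\omega^{-3/2}.
\]
The $k\times k$ matrix $\Pi=R\gamma\gamma'R'$ satisfies $I\le\Pi\le\Lambda I$, so $\tr\Pi\ge\|\Pi\|+k-1\ge\kappa\|\Pi\|$. For $\beta\in\{-p,\frac12\}$, reading $r^\beta/\beta$ as $\log r$ if $\beta=0$, we get
\[
\tr\big(\Pi D_y^2(r^\beta/\beta)\big)=r^{\beta-2}\Big(\tr\Pi-(2-\beta)\frac{y'\Pi y}{r^2}\Big)\ge(\kappa-2+\beta)r^{\beta-2}.
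\]
Consequently $h(y)=H(r)$ satisfies $\tr(\Pi D^2h)\le C-\frac14r^{-3/2}$. Also $\|D^jh\|\le Cr^{-1/4-j}$ for $j\le2$. The chain rule gives
\[
G^a[h(y)]=\tfrac12\tr\big(Sy\,\gamma\gamma'(Sy)'D^2h\big)+Dh\cdot G^ay\le-\tfrac18r^{-3/2}+C\omega^{-3}r^{-5/4}.
\]
In the product rule for $\omega^{18}h(y)$, the two other terms are bounded by $C\omega^{16}r^{-1/4}$ and $C\omega^{17}\omega^{-3/2}r^{-5/4}$. With $\Xi=\omega^{18}r^{-3/2}$ we conclude that
\[
G^aw_{f,\eps}\le-\tfrac18\omega^{18}r^{-3/2}+C\omega^{15}r^{-5/4}=-\tfrac18\Xi+C\,\Xi^{5/6}.
\]
The right side is bounded above for $\Xi\ge0$.
\end{proof}

Call $w\in C_c^2(\R^n)$ a \emph{barrier for $K$} if $w\ge0$, $w=0$ on $K$, and $G^aw\le1$ for all $t,x,a$. By It\^o's formula, for every starting point in $K$ and every control,
\begin{equation}\label{eq:hit}
\P\Big(\sup_{t\le s\le T}w(X_s)\ge L\Big)\le T/L .
\end{equation}

\begin{lem}\label{l-barrier}
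\textup{(i)} Under the hypotheses of Proposition~\ref{p-suff}\textup{(i)}, for every $L$ there is a barrier for $K$ with $w>L$ on $\Sigma_0$.

\textup{(ii)} Under those of Proposition~\ref{p-suff}\textup{(ii)}, there are $c,\vartheta>0$ such that, for every small $\eta$, some barrier for $K$ satisfies $w\ge c\eta^{-\vartheta}$ on $\{|\rho|+\|S\rho\|\le2\eta\}$.
\end{lem}

\begin{proof}
Let $E=\Sigma_0$ in (i) and $E=\Sigma$ in (ii). If $E=\emptyset$, take $w=0$. Otherwise apply Lemma~\ref{l-chain}, with $F_l=1$. Choose $\psi$ equal to $1$ near $E$ and supported in a small neighborhood of $E$ that misses $K$. Let $w_\eps$ be the sum of $w_{f,\eps}$ over the $k$-tuples $f$ from each of $F_0,\dots,F_{l-1}$. By Lemma~\ref{l-lyap}, a fixed positive multiple of $w_\eps$ is a barrier for $K$.

\textbf{(i)} Each $x\in E$ lies in some $Z_i\setminus Z_{i+1}$. So $f(x)=0$ and $\Delta_f(x)>0$ for one of the tuples, and $w_\eps(x)\uparrow\infty$ as $\eps\downarrow0$. By monotonicity and compactness, the divergence is uniform on $E$.

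\textbf{(ii)} On a small compact neighborhood $\{|\rho|\le\delta_0\}$ of $\partial O$, the zero set of $F_i$ is $Z_i$. The \L ojasiewicz inequality gives $N\ge1$ with
\[
\|F_0\|^N\le C(|\rho|+\|S\rho\|),\qquad\|F_{i+1}\|^N\le C(\|F_i\|+\Delta_i).
\]
Take $\eps=\eta$ and a point where $|\rho|+\|S\rho\|\le2\eta$. For small $\eta$ we have $\psi=1$ there. At this point put $L=1+w_\eta$ and $e_i=\eta+\|F_i\|$. For a tuple $f$ from $F_i$ we have $r\le Ce_i\Delta_f^{-1/2}$. Since $H(r)\ge r^{-p}-C$, it follows that $\Delta_f^{19}\le CLe_i^{\,p}$. Therefore
\[
e_{i+1}\le CL\,e_i^{\,p/(19N)}.
\]
Now $e_0\le C\eta^{1/N}$ and $e_l\ge1$. Iterating $l$ times gives $L\ge c\eta^{-\vartheta}$ for some $\vartheta>0$.
\end{proof}

We turn to the rest of the boundary. For a stopping time $\theta\in[t,T]$, let $\theta^\delta=\inf\{s\ge\theta:\rho(X_s)\ge\delta\}\wedge T$.

\begin{lem}\label{l-exit}
The following hold uniformly in the starting point, the control and $\theta$.

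\textup{(i)} For small $\eta>0$, on the event $\{|\rho(X_\theta)|\le\delta,\ \|S\rho(X_\theta)\|\ge\eta\}$,
\[
\E[\theta^\delta-\theta\mid\F_\theta]\le C\delta\eta^{-4}.
\]

\textup{(ii)} For $z\in\partial O\setminus\Sigma_0$ and $\eps>0$, there is $h>0$ such that $\E[\theta^h-\theta\mid\F_\theta]\le\eps$ on $\{\|X_\theta-z\|\le h\}$.
\end{lem}

\begin{proof}
All probabilities and moments below are conditional on $\F_\theta$.

\textbf{(i)} We may assume $\delta\le\eta^2$. On the ball of radius $\eta^2$ around $X_\theta$ we have $\|\sigma'D\rho\|\ge\eta/2$ and $|\rho-\delta|\le C\eta^2$. Let $v=1-e^{\lambda(\rho-\delta)}$, where $\lambda$ is a large multiple of $\eta^{-2}$. On the ball,
\[
G^av=-\lambda e^{\lambda(\rho-\delta)}\big(G^a\rho+\tfrac\lambda2\|\sigma'D\rho\|^2\big)\le-c\lambda .
\]
Let $\zeta$ be the minimum of $\theta^\delta$ and the exit time from the ball. Then $v(X_\zeta)\ge0$ and $v(X_\theta)\le2\lambda\delta$, so $\E[\zeta-\theta]\le C\delta$. By \eqref{eq:moment}, $\P(\zeta<\theta^\delta)\le C\delta\eta^{-4}$, and (i) follows.

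\textbf{(ii)} For $z\notin\Sigma$ this follows from (i). Let $z\in\Sigma\setminus\Sigma_0$ and write $B=B(z)$. We first find $c>0$ such that, for all small $h$ and every bounded stopping time $\theta\ge t$,
\begin{equation}\label{eq:onescale}
\P\big(\rho(X_{\theta+h})\ge h\big)\ge c\qquad\text{on }\{\|X_\theta-z\|\le h\}.
\end{equation}
The process leaves a fixed small ball around $z$ before $\theta+h$ with probability $O(h)$. If it does, we continue it by $dX=S(X)\,dW$. We may thus assume that \eqref{eq:structure} holds throughout.

Put $Y_s=\int_\theta^s\gamma\,dW$. By It\^o's formula, $S_j\rho(X_s)=\sum_iB_{ij}Y^i_s+O(h)$ in $L^2$ for $s\in[\theta,\theta+h]$. Hence
\begin{equation}\label{eq:expand}
\rho(X_{\theta+h})\ge-C_0h+\int_\theta^{\theta+h}Y_s'B\,dY_s+\mathcal E_h,\qquad\E[\mathcal E_h^2]\le Ch^3 .
\end{equation}
There is a smooth path $\pi:[0,1]\to\R^d$ with $\pi(0)=0$ and $\iota=\int_0^1\pi'B\dot\pi\,ds>0$. If $B$ is symmetric, take a segment along an eigenvector with positive eigenvalue. Otherwise take a suitably oriented circle in a plane on which $B-B'$ does not vanish.

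By Girsanov's theorem, there is a measure $\mathbb Q$ under which
\[
Y_s-\lambda\sqrt h\,\pi\big((s-\theta)/h\big)
\]
is a martingale with the same bracket as $Y$. Since $\|\gamma^{-1}\|\le1$, its density has second moment at most $C_\lambda=\exp(\lambda^2\int_0^1\|\dot\pi\|^2ds)$. Expanding the integral gives
\[
h^{-1}\int_\theta^{\theta+h}Y_s'B\,dY_s=\lambda^2\iota+O(1+\lambda)\quad\text{in }L^2(\mathbb Q).
\]
Fix $\lambda$ so large that this exceeds $C_0+2$ with $\mathbb Q$-probability at least $\frac12$. By the Cauchy--Schwarz inequality, the same event has $\P$-probability at least $1/(4C_\lambda)$. Together with \eqref{eq:expand}, this proves \eqref{eq:onescale}.

Now fix an integer $m$. Put $h_1=h$, $h_{j+1}=h_j^{1/3}$ and $\theta_j=\theta+h_1+\dots+h_j$, with $\theta_0=\theta$. By \eqref{eq:moment}, the probability that $\|X_{\theta_j}-z\|>h_{j+1}$ for some $j<m$ tends to zero with $h$. Applying \eqref{eq:onescale} at $\theta_0,\dots,\theta_{m-1}$ gives
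\[
\P(\theta^h>\theta_m)\le(1-c)^m+o(1)\qquad(h\downarrow0).
\]
Since $\theta_m-\theta\to0$, it suffices to take $m$ large and then $h$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-suff}]
Let $\theta=\tau^{-\delta}$. Then $\theta^\delta=\tau^\delta$, and $|\rho(X_\theta)|\le\delta$ if $\theta<T$.

\textbf{(i)} Given $\eps>0$, take the barrier of Lemma~\ref{l-barrier}(i) with $L=1/\eps$. By \eqref{eq:hit}, the open set $U=\{w>L\}\supset\Sigma_0$ is visited with probability at most $T\eps$. Cover $\partial O\setminus U$ by finitely many open balls given by Lemma~\ref{l-exit}(ii). For small $\delta$, their radii exceed $\delta$, and together with $U$ they cover $\{|\rho|\le\delta\}$. Hence $m_K(\delta)\le(T^2+1)\eps$.

\textbf{(ii)} Let $\eta=\delta^{1/5}$. By Lemma~\ref{l-barrier}(ii) and \eqref{eq:hit}, the event $\{\theta<T,\ \|S\rho(X_\theta)\|<\eta\}$ has probability at most $C\eta^\vartheta$. With Lemma~\ref{l-exit}(i), this gives $m_K(\delta)\le C\delta^{\vartheta/5}+C\delta^{1/5}$.
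\end{proof}

\section{Continuity of the value function}\label{sec:ctn}

\begin{thm}\label{t-main}
Let Assumption~\ref{a-geom} hold and let $\Lambda\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\nu(\Sigma_0)\ge1+\Lambda$.
\item[(b)] For every problem in $\mathcal C(S,\Lambda)$, every control and every $(t,x)\in Q$, we have $\tau=\bar\tau$ almost surely.
\item[(c)] For every problem in $\mathcal C(S,\Lambda)$ and every control $\alpha$, the cost $J(\cdot,\cdot,\alpha)$ is continuous on $Q$.
\end{enumerate}
When they hold, every problem in $\mathcal C(S,\Lambda)$ has the following properties.
\begin{enumerate}
\item[(1)] $V$ is continuous on $[0,T]\times(\bar O\setminus\Sigma_0)$ and is a viscosity solution of \eqref{eq:hjb}.
\item[(2)] Every generalized subsolution $u$ and supersolution $v$ satisfy $u\le V\le v$ on $(0,T]\times(\bar O\setminus\Sigma_0)$.
\item[(3)] If $\nu(\Sigma)>1+\Lambda$, and $\ell,g$ are H\"older continuous in $(t,x)$ uniformly in $a$, then $V$ is locally H\"older continuous on $[0,T]\times(\bar O\setminus\Sigma)$.
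\end{enumerate}
\end{thm}

\begin{rem}
Theorem~4.1 of \cite{BSY} allows a $C^2$ boundary and a general Lipschitz $\sigma$, so it is not contained in ours. Within $\mathcal C(S,\Lambda)$, it requires an outward drift at every point of $\Sigma$ and a sign condition on the costs. We need neither. Condition (a) is necessary for (b) and (c), which concern all drifts. We do not claim that its failure always yields a discontinuous $V$, although it does in Example~\ref{e-main}(i).
\end{rem}

\begin{proof}
We proceed in four steps, assuming (a) in the first three.

\textbf{(i)} \emph{Continuity.} Statement (b) is immediate from Proposition~\ref{p-suff}(i). Let $K\subset\bar O\setminus\Sigma_0$ be compact. Let $X$ and $\tilde X$ use the same control and start from $(t,x)\in[0,T]\times K$ and $(\tilde t,\tilde x)\in\bar Q$. Extend them as constants before their initial times. With $e=\|x-\tilde x\|+|t-\tilde t|^{1/2}$, we have $\E\sup_{s\le T}\|X_s-\tilde X_s\|\le Ce$. On the event $\{\sup_s|\rho(X_s)-\rho(\tilde X_s)|\le\delta\}$, the exit time $\tilde\tau$ of $\tilde X$ satisfies
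\[
\tau^{-\delta}-|t-\tilde t|\le\tilde\tau\le\tau^\delta+|t-\tilde t| .
\]
Taking $\delta=\sqrt e$ and using \eqref{eq:moment}, we obtain
\[
\E|\tau-\tilde\tau|\le m_K(\sqrt e)+C\sqrt e,\qquad\E\|X_\tau-\tilde X_{\tilde\tau}\|\le Ce+C(\E|\tau-\tilde\tau|)^{1/2}.
\]
The functions $\ell$ and $g$ are bounded and uniformly continuous. So the costs $J(\cdot,\cdot,\alpha)$ have a common modulus of continuity on $[0,T]\times K$. This proves (c) and the continuity of $V$. Under the hypotheses of (3), and for $K\cap\Sigma=\emptyset$, Proposition~\ref{p-suff}(ii) makes this modulus a power of $e$.

\textbf{(ii)} \emph{Convergence of $V^\eps$.} Enlarge $\F_0$ by an independent standard exponential variable $\mathbf e$, and put
\[
\zeta=\inf\Big\{s\ge t:\int_t^s\rho^+(X_r)\,dr\ge\eps\mathbf e\Big\}\wedge T\ \ge\ \tau .
\]
The expectation in \eqref{eq:pen} equals $\E[\int_t^\zeta\ell\,ds+g(\zeta,X_\zeta)]$. If $\tau^\delta<T$, then $\rho(X)\ge\delta/2$ on $[\tau^\delta,\tau^\delta+h]$, except with probability $Ch/\delta^2$. Hence, for $x\in K$,
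\[
\E[\zeta-\tau]\le m_K(\delta)+h+Ch\delta^{-2}+Te^{-\delta h/(2\eps)}.
\]
Choose $\delta$, then $h$, then $\eps$ small. As in step (i), it follows that $V^\eps\to V$ uniformly on $[0,T]\times K$. Equations \eqref{eq:penhjb} and \eqref{eq:hjb} agree on $O$, so stability of viscosity solutions completes the proof of (1).

\textbf{(iii)} \emph{Comparison.} Fix $x_0\in\bar O\setminus\Sigma_0$ and $\delta>0$. The $V^\eps$ are uniformly bounded, so we can choose $L$ with $\delta L\ge\sup|u|+\sup_\eps\sup|V^\eps|$. Take a barrier $w$ for $\{x_0\}$ such that $U=\{w>L\}$ contains $\Sigma_0$, and set
\[
\tilde u=u-\delta(1+w+T-t).
\]
By step (ii), $V^\eps\ge g-\delta$ on $[0,T]\times(\partial O\setminus U)$ for small $\eps$.

Consider a point of $\bar Q$ with $t>0$ at which $\tilde u>V^\eps$. Then $t<T$, and either $x\in O$, or $x\in\partial O\setminus U$ and $u>g$. So $u$ satisfies the subsolution inequality there. So does $\tilde u$, because $G^a(w+T-t)\le0$ for every $a$.

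Define $\hat u=\max\{\tilde u,V^\eps\}$ on $\bar Q$ and $\hat u=V^\eps$ elsewhere. Since $\rho^+=0$ on $\bar O$, this is an upper semicontinuous subsolution of \eqref{eq:penhjb}. It equals $V^\eps$ at time $T$ and outside $\bar O$. Proposition~\ref{p-classical} gives $\hat u\le V^\eps$ for $t>0$, and so
\[
u(t,x_0)\le V^\eps(t,x_0)+\delta(1+T).
\]
Let $\eps\downarrow0$ and then $\delta\downarrow0$. The bound $v\ge V$ follows in the same way from the supersolution $\min\{v+\delta(1+w+T-t),V^\eps\}$.

\textbf{(iv)} \emph{Necessity.} Suppose that (a) fails. Take the dynamics, the point $x$ and the control $\alpha$ of Proposition~\ref{p-nec}, with $\ell=1$ and $g=0$. On the event \eqref{eq:touch} we have $\bar\tau\ge\tau+h$, so (b) fails.

Keep the process $\alpha$ fixed and vary $x$. The solution is differentiable in $x$ in $L^2$, uniformly in time \cite[Section 2.8]{Kry80}. Its Jacobian $\mathcal J_s$ solves a linear equation with bounded coefficients, so it is invertible. Hence, for some signed coordinate vector $e$, the part $\Omega_0$ of \eqref{eq:touch} on which $D\rho(X_\tau)\cdot\mathcal J_\tau e<0$ has positive probability. Along a sequence $\eps\downarrow0$, almost surely and uniformly in $s\le T$,
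\[
\rho(X^{x+\eps e}_s)=\rho(X_s)+\eps\,D\rho(X_s)\cdot\mathcal J_se+o(\eps).
\]
On $\Omega_0$ the right side is eventually negative on all of $[0,\tau+h]$. Indeed, the second term makes it negative near $\tau$, and the first term does so elsewhere. Also $\liminf\tau^{x+\eps e}\ge\tau$ almost surely, since $O$ is open. By Fatou's lemma,
\[
\liminf J(0,x+\eps e,\alpha)\ge J(0,x,\alpha)+h\,\P(\Omega_0).
\]
Thus (c) fails.
\end{proof}

The rank conditions hold for typical noise, as the next result shows. Its proof is in the Appendix.

\begin{prop}\label{p-generic}
For Lebesgue almost every $n\times d$ matrix $P$ of polynomials of degree at most $n$, the noise $S+P$, cut off away from $\bar O$, satisfies $\nu(\Sigma)\ge d$.
\end{prop}

Take $S=0$ and $\Lambda=1$, and fix a bounded domain with analytic boundary. For almost every $P$ with two columns, the system
\[
dX_s=b(s,X_s,\alpha_s)\,ds+\eps P(X_s)\,dW_s
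\]
has a value function that is continuous in $Q$, for every $\eps>0$ and all $b,\ell,g$ as in Assumption~\ref{a-sde}. With three columns and H\"older costs, it is locally H\"older continuous. The number of Brownian motions needed does not grow with $n$.

\begin{exm}\label{e-main}
\textbf{(i)} \emph{The thresholds are sharp for $V$.} Let $n=d+1$, $O=\{1<\|x\|<3\}$, and $S_j=\partial_j$ near $\bar O$ for $j\le d$. Then $\Sigma$ consists of the four poles, $\Sigma_0$ of the two inner poles, and $\nu(\Sigma)=\nu(\Sigma_0)=d$. Let $A$ be the closed unit ball of $\R^d$, and take
\[
b=0,\qquad\gamma=\big(I+(\Lambda-1)aa'\big)^{1/2},\qquad\ell=0,\qquad g=-(T-t)^+\chi(x).
\]
Here $\chi\in C_c^\infty$ is nonnegative, equals $1$ on the inner sphere and vanishes on the outer one.

The coordinate $x_n$ does not move, so $V=0$ for $x_n>1$. Under the radial control, the distance to the $x_n$-axis is $\sqrt\Lambda$ times a Bessel process of dimension $1+(d-1)/\Lambda$.

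If $d<1+\Lambda$, this process reaches $0$ before the outer sphere and before $T$ with positive probability. So $V<0$ on $Q\cap\{x_n=1\}$, and $V$ is discontinuous at every such point.

If $d=1+\Lambda$, the Bessel dimension is two. At height $x_n=(1-\eps^2)^{1/2}$ the hole has radius $\eps$. It is reached before the outer sphere and before time $(t+T)/2$ with probability at least $c/\log(1/\eps)$. So $V\le-c/\log(1/\eps)$ there. Thus $V$ is continuous in $Q$ but not locally H\"older continuous.

If $d>1+\Lambda$, Theorem~\ref{t-main} shows that $V$ is locally H\"older continuous in $Q$. The boundary condition of \cite{BSY} fails on $\Sigma_0$ in all three cases.

\textbf{(ii)} \emph{H\"ormander's condition does not remove tangency.} Let $O$ be the same annulus in $\R^2$, and let $S_1=\partial_1$ and $S_2=x_1^m\partial_2$ near $\bar O$. These fields satisfy H\"ormander's condition for every $m\ge1$. For $m=1$ the set $\Sigma_0$ is empty, so tangency never occurs, whatever $\Lambda$ is. For $m\ge2$ it consists of the two inner poles and $\nu(\Sigma_0)=1$. Then some bounded drift produces tangency even with uncontrolled volatility.
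\end{exm}

\section{Appendix}

\subsection{Proof of Proposition~\ref{p-nec}}
We steer the process onto a submanifold of $\Sigma_0$ without touching the boundary earlier, and then push it back inside.

\textbf{(i)} \emph{Coordinates.} Let $k=\nu(\Sigma_0)<1+\Lambda$. There is a submanifold $M\subset\Sigma_0$ with $r_M\equiv k$. On its conormal bundle, the map $p\mapsto S'p$ has constant rank $k$, and its kernel contains $D\rho$. We can therefore choose a chart $(v,\xi,\eta)$, centered at a point of $M$, such that $\xi\in\R^k$, $\eta_1=\rho$, $M=\{\xi=0,\eta=0\}$, and on $M$
\[
S\eta=0,\qquad S\xi=R(v),\qquad RR'=I .
\]
The variables $v$ or $\xi$ may be absent. Put $N=(\|\xi\|^4+\|\eta\|^2)^{1/4}$.

Since $S\rho=0$ on $M$, we have $(S\rho)'=\Theta(v)\xi+O(N^2)$ for some matrix $\Theta$. Differentiating along the $S_i$ and using $B=B'$ gives $B=\Theta R$ on $M$. Hence $\Theta=BR'$ and $B=BR'R=R'RB$. It follows that $\Theta=R'\beta$, where $\beta(v)=RBR'\le0$.

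Replace $\eta_1$ by $\rho-\frac12\xi'\beta(v)\xi$, which is at least $\rho$. This changes $N$ only by bounded factors and keeps $S\eta=0$ on $M$. We now have
\begin{equation}\label{eq:eta1}
S\eta_1=O(N^2),\qquad\{\eta_1<0\}\subset O .
\end{equation}
Moreover $\|S\eta\|\le C(\|\xi\|+\|\eta\|)$. Given $\eps>0$, we multiply $\eta$ by a small positive constant, redefine $N$ accordingly, and shrink the chart. This preserves \eqref{eq:eta1} and gives
\begin{equation}\label{eq:small}
\|S\eta\|\le\eps N,\qquad\|S\xi-R(v)\|\le\eps .
\end{equation}

\textbf{(ii)} \emph{A feedback that attracts to $M$.} Let $D=\{\eta_1<0,\ N<r,\ \|v\|<r\}\subset O$, with $r<1$ small. On $D$ take
\[
\gamma=\big(I+(\Lambda-1)N^{-2}R'\xi\xi'R\big)^{1/2},\qquad\chi=\min\big\{1,(2-|\eta_1|N^{-7/3})^+\big\}.
\]
Choose the drift so that the resulting generator $G$ satisfies
\[
Gv=0,\qquad G\xi=0,\qquad G\eta=-\lambda N^{-2}\eta-\chi e_1,
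\]
where $e_1$ is the first coordinate vector and $\lambda$ is fixed below. These coefficients are bounded and locally Lipschitz on $D$, and $I\le\gamma\le\sqrt\Lambda\,I$.

Since $k<1+\Lambda$, there is $p\in(0,1)$ with $\Lambda(p-1)+k-1<0$. The principal part of $GN^p$ is
\[
\tfrac12\tr\Big[\big(I+(\Lambda-1)N^{-2}\xi\xi'\big)D^2_\xi N^p\Big]-\tfrac{\lambda p}2\|\eta\|^2N^{p-6}.
\]
It is homogeneous of degree $p-2$ under $(\xi,\eta)\mapsto(s\xi,s^2\eta)$. On $\{N=1,\eta=0\}$ it equals $\frac p2(\Lambda(p-1)+k-1)<0$. By compactness of $\{N=1\}$, it is at most $-2cN^{p-2}$ once $\lambda$ is large. Here $c$ and $\lambda$ do not depend on $\eps$.

By \eqref{eq:small}, the other second order terms of $GN^p$ are at most $C\eps N^{p-2}$, with $C$ independent of $\eps$. The term containing $\chi$ is at most $N^{p-2+1/3}$. Fixing $\eps$ and then $r$ small, we get
\begin{equation}\label{eq:attract}
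GN^p\le-cN^{p-2}\quad\text{on }D .
\end{equation}

\textbf{(iii)} \emph{Reaching $M$ from inside.} Let $q=\eta_1N^{-5/2}$. We have $\|SN\|\le C$ and $|GN|\le C/N$. With \eqref{eq:eta1} this gives
\[
Ge^q\le e^q\Big[-\chi N^{-5/2}+C\big(N^{-3/2}+|\eta_1|N^{-9/2}+\eta_1^2N^{-7}\big)\Big].
\]
If $|\eta_1|\le N^{7/3}$, the bracket is at most $-N^{-5/2}+CN^{-7/3}$, which is negative for small $r$. Otherwise $Ge^q\le CN^{-3}\exp(-N^{-1/6})$. Also $G\|v\|^2\le C$. So, by \eqref{eq:attract} and after decreasing $r$, the function
\[
\Phi=N^p+e^q+\|v\|^2
\]
satisfies $G\Phi\le-1$ on $D$. It is continuous on $\bar D\setminus M$, and $\Phi\ge r^2$ on $\partial D\setminus M$.

Solve the feedback equation from $x\in D$ up to its exit time $\zeta$ from $D$. It\^o's formula and Fatou's lemma give
\[
\E\zeta\le\Phi(x),\qquad\P(X_\zeta\notin M)\le\Phi(x)/r^2 .
\]
At the point with coordinates $(0,0,-se_1)$ we have $\Phi=s^{p/2}+\exp(-s^{-1/4})$, which tends to zero with $s$. So $x$ can be chosen such that $\{\zeta<T/2,\ X_\zeta\in M\}$ has positive probability. On this event $\tau=\zeta$.

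\textbf{(iv)} \emph{Returning inside.} After $\zeta$, take $\gamma=I$ and the drift for which $Gv=0$, $G\xi=0$ and $G\eta=-e_1$. Use it until $X$ leaves a compact neighborhood of $\bar D$ in the chart, and use zero drift afterwards. In the following estimates the process is stopped on leaving that neighborhood, and we condition on $\F_\zeta$ with $X_\zeta\in M$.

At time $\zeta+s$ we have $\E\|\xi\|^4\le Cs^2$. Since $S\eta$ is Lipschitz and vanishes on $M$, also $\E\|\eta\|^2\le Cs^2$. Thus $\E N^4\le Cs^2$. By \eqref{eq:eta1}, up to the stopping time,
\[
\eta_1(X_{\zeta+s})=-s+\mathcal M_s,
\]
where $\mathcal M$ is a martingale with $\E\mathcal M_s^2\le Cs^3$. Doob's inequality and the Borel--Cantelli lemma along $s=2^{-j}$ show that $\mathcal M_s/s\to0$ almost surely. Hence $X_{\zeta+s}\in O$ for all small $s>0$, and \eqref{eq:touch} has positive probability for some $h>0$.

The values of the drift and of $\gamma$ along this process form a bounded progressively measurable control. By pathwise uniqueness, the process solves \eqref{eq:sde} with that control. \qed

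\subsection{Proof of Proposition~\ref{p-generic}}
Write $\tilde S=S+P$, and suppose that $\nu(\Sigma)<d$ for $\tilde S$. Then some submanifold $M\subset\Sigma$ has constant transversal rank less than $d$. Locally on $M$, there is a smooth $\R^d$-valued function with one component equal to $1$ whose image under $\tilde S$ is tangent to $M$. Integrating this field gives a curve $c$, possibly constant, and an index $i$ with
\[
\dot c=\tilde S(c)u(s),\qquad u_i\equiv1,\qquad c(0)=x\in\partial O,\qquad(\tilde S\rho)\circ c\equiv0 .
\]
We show that, for each $i$, the matrices $P$ admitting such a curve form a null set. Put $v=\tilde S(x)u(0)$.

If $v=0$, then $\tilde S(x)u(0)=0$ and $\tilde S(x)'D\rho(x)=0$. These are $n+d-1$ independent affine conditions on $P(x)$. The pair $(x,u(0))$ ranges over a manifold of dimension $n+d-2$, so such $P$ form a null set.

On the open set where $v\ne0$, consider the smooth map
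\[
\Psi\big(P,x,u(0),\dots,u^{(n-1)}(0)\big)=\Big(\frac{d^m}{ds^m}(\tilde S\rho)(c(s))\Big|_{s=0}\Big)_{0\le m\le n}\in\R^{d(n+1)}.
\]
Add to $P$ a matrix $\hat P$ that is homogeneous of degree $m$ about $x$. This leaves the derivatives of $c$ at $0$ up to order $m$ unchanged, and also the blocks of $\Psi$ of order less than $m$. It changes the $j$th entry of the block of order $m$ by $D\rho(x)\cdot D^m\hat P_j(x)[v,\dots,v]$, where $\hat P_j$ is the $j$th column. These $d$ numbers can be prescribed freely. Hence $\Psi$ is a submersion.

Apart from $P$, the map has $n-1+n(d-1)<d(n+1)$ variables. So $\Psi^{-1}(0)$ is a manifold of dimension smaller than that of the space of $P$. Its projection to that space is a null set. \qed

\end{document}
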